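\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\L}{\mathrm{L}}
\renewcommand{\H}{\mathrm{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The BIBO stability radius of self-adjoint parabolic systems\\ under time-varying nonlinearities of full order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bounded-Input-Bounded-Output (BIBO) stability of systems with a negative definite self-adjoint generator and a time-varying Lipschitz nonlinearity of the same order as the generator. The $\L^\infty$-gain of this feedback loop is infinite. We prove that the system is nevertheless BIBO stable for Lipschitz constants below $2\sqrt{2\sigma}/(1+2\sigma)$, where $\sigma\in[0,\frac12]$ measures how much less regularity the output requires than the nonlinearity. If the resolvent is compact and the ratios of consecutive eigenvalues tend to one, this bound is optimal for every output operator and every nonzero input operator of the class considered. The same method gives the optimal H\"older exponent in time of Lions' variational solutions with bounded forcing, in terms of the ellipticity ratio. We apply the results to funnel control of a tubular reactor, whose radius is $2\sqrt2/3$.
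\end{abstract}

\section{Introduction}

This note is concerned with the robustness of \emph{BIBO stability} of parabolic systems and with its consequences for \emph{funnel control}. The funnel theorem of Ilchmann, Ryan and Sangwin \cite{IRS}, see also \cite{BPS}, requires the internal dynamics of a plant to be causal, BIBO stable and locally Lipschitz in the supremum norm. For internal dynamics governed by a partial differential equation, it is therefore important to know how large a nonlinear term these properties tolerate.

Hastir, Hosfeld, Schwenninger and Wierzba \cite{HHSW} gave a sufficient condition for nonlinearities $f:X_\alpha\to X$ with $\alpha<1$, where $X_\alpha$ is the domain of $(-A)^\alpha$. They regard $f$ as a feedback around an extended linear system and require $C_{2,\infty}L<1$. Here $L$ is the Lipschitz constant of $f$ and $C_{2,\infty}$ is the $\L^\infty$-admissibility constant of $(-A)^\alpha$. They note that $f$ may depend on time, and they propose to study nonlinearities which enter through an unbounded operator. We ask what happens at the endpoint $\alpha=1$, and more generally for $f:X_\alpha\to X_{\alpha-1}$. Such terms of \emph{full order} arise from uncertain or nonlinear diffusion laws. By Baillon's theorem \cite{Baillon}, $C_{2,\infty}=\infty$ at $\alpha=1$ for every unbounded generator on a Hilbert space, so the condition then admits no $L>0$. Is some positive Lipschitz constant still allowed, and if so, how large can it be?

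Stability radii for exponential stability go back to Hinrichsen and Pritchard \cite{HP}, see also \cite{CLMR}. In Hilbert spaces they are governed by the $\L^2$-gain of the loop, as are the input-to-state stability results for Lur'e systems in \cite{GLO}. In our setting this gain equals one. It does not, however, give a pointwise bound for an unbounded observation. For linear BIBO theory, including results on additive perturbations, we refer to \cite{SWZ,AW}.

The closest results come from regularity theory. For equations with coefficients that are merely measurable in time, Lions' maximal $\L^2$-regularity \cite{Lions} extends to $\L^p$ for $p$ near $2$, which gives H\"older continuity of some small order, see \cite{DtER,ABES,BV}. The examples in \cite{Mooney,BMV} show that no exponent works for all ellipticity constants. Explicit sufficient conditions for the continuity of solutions of parabolic systems are due to Koshelev and Kalita \cite{Koshelev,Kalita}. To our knowledge, neither the threshold for BIBO stability nor the optimal H\"older exponent in Lions' setting has been determined.

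We determine both. For a negative definite self-adjoint $A$, BIBO stability and the Lipschitz property hold whenever
\[
L<r(C)=\frac{2\sqrt{2\sigma}}{1+2\sigma},
\]
where $\sigma$ is the gap between $\alpha$ and the order of the output operator $C$, capped at $\frac12$. Suppose now that $A$ has compact resolvent and that the ratios of its consecutive eigenvalues tend to one. Then, for every nonzero input operator and every $L\in(r(C),1)$, a time-varying linear perturbation of rank one makes the response to a constant input unbounded in finite time. Time-invariant nonlinearities behave differently: if $\sigma>0$, they preserve BIBO stability for all $L<1$. Yet above $r(C)$ they can destroy the Lipschitz property needed for funnel control, provided that the input acts on two different eigenspaces. The borderline case $L=r(C)$ is not decided here.

The sufficient condition follows from an exact dissipation identity for a rescaled $K$-functional. Deriving regularity from explicit constants in weighted $\L^2$-estimates is an established technique, see \cite{Koshelev}, and maximal regularity with power weights in time is well known, see \cite{AA}. For the counterexamples we use the equality case of the identity. As in \cite{Mooney}, we start from a self-similar trajectory and then choose an equation which it solves.

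Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:identity} contains the dissipation identity. The radius is computed in Section~\ref{sec:radius}, and time-invariant nonlinearities are treated in Section~\ref{sec:autonomous}. In Section~\ref{sec:lions} we show that, for bounded forcing and ellipticity ratio $\kappa>1$, the optimal H\"older exponent in Lions' setting is $1/(1+\kappa)$, and $2\sqrt\kappa/(1+\sqrt\kappa)^2$ for symmetric forms. Section~\ref{sec:funnel} deals with the reactor, and Section~\ref{sec:conclusion} lists open questions.

\section{Semilinear systems with nonlinearities of full order}\label{sec:setting}

Throughout, $X$ is a real separable Hilbert space with norm $\|\cdot\|$, and $U,Y$ are real Banach spaces. The operator $A$ is self-adjoint on $X$, and $\Lambda:=-A\ge\omega I$ for some $\omega>0$. The spaces $X_s$, $s\in\R$, carry the norms $\|x\|_s=\|\Lambda^sx\|$. We fix
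\[
\alpha\in[\tfrac12,1],\qquad B\in\mathcal L(U,X_{\alpha-1}),\qquad C\in\mathcal L(X_\alpha,Y),
\]
and consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t)+f(t,x(t)),\qquad x(0)=x_0,\qquad y(t)=Cx(t).
\end{equation}

\begin{definition}[Nonlinearities of full order]
For $0\le L<1$, the class $\mathcal F_L$ consists of all $f:\R_{\ge0}\times X_\alpha\to X_{\alpha-1}$ which are measurable in $t$, have $f(\cdot,0)\in\L^\infty(\R_{\ge0};X_{\alpha-1})$, and satisfy
\[
\|f(t,x_1)-f(t,x_2)\|_{\alpha-1}\le L\|x_1-x_2\|_\alpha,\qquad t\ge0,\quad x_1,x_2\in X_\alpha.
\]
\end{definition}

The change of state $x\mapsto\Lambda^{\alpha-1/2}x$ reduces every statement below to the case $\alpha=\frac12$. \emph{We assume $\alpha=\frac12$ in all proofs} and write $V=X_{1/2}$, $V^*=X_{-1/2}$ and
\[
W(a,b)=\L^2([a,b];V)\cap\H^1([a,b];V^*)\subset\mathcal C([a,b];X).
\]
If $x\in W(a,b)$ satisfies
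\begin{equation}\label{eq:sector}
\|\dot x+\Lambda x\|_{V^*}\le L\|x\|_V+G\quad\text{almost everywhere},
\end{equation}
then $\frac{\mathrm d}{\mathrm dt}\|x\|^2=2\langle\dot x,x\rangle$ and Young's inequality give
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\|x\|^2+(1-L)\|x\|_V^2\le\frac{G^2}{1-L}.
\end{equation}
The solution operator of $\dot x+\Lambda x=v$, $x(0)=0$, has norm at most one from $\L^2([0,T];V^*)$ to $\L^2([0,T];V)$. By the contraction principle, \eqref{eq:sys} therefore has a unique solution $x\in\L^2_{\rm loc}(\R_{\ge0};X_\alpha)\cap\H^1_{\rm loc}(\R_{\ge0};X_{\alpha-1})$ for all $f\in\mathcal F_L$, $x_0\in X_{\alpha-1/2}$ and $u\in\L^2_{\rm loc}(\R_{\ge0};U)$. It is a mild solution, and $y\in\L^2_{\rm loc}(\R_{\ge0};Y)$. The restriction $L<1$ is natural, since any $L>1$ admits backward parabolic equations.

\begin{definition}[$\L^\infty$-BIBO stability, \cite{HHSW}]
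System \eqref{eq:sys} is \emph{$\L^\infty$-BIBO stable} if for each $c_U>0$ there is $c_Y>0$ such that, for $x_0=0$ and all $t>0$, $\|u\|_{\L^\infty([0,t];U)}<c_U$ implies $\|y\|_{\L^\infty([0,t];Y)}<c_Y$.
\end{definition}

The \emph{BIBO stability radius} of $(A,B,C)$ is the supremum of all $L\in[0,1)$ such that \eqref{eq:sys} is $\L^\infty$-BIBO stable for every $f\in\mathcal F_L$, with $\sup\emptyset=0$.

\begin{definition}[Order of the output operator]
We set
\[
\gamma(C)=\inf\{\gamma\in[\alpha-\tfrac12,\alpha]: C\text{ is bounded for the norm }\|\cdot\|_\gamma\},
\]
as well as $\sigma=\alpha-\gamma(C)$ and $r(C)=2\sqrt{2\sigma}/(1+2\sigma)$.
\end{definition}

We shall use the decreasing bijection $\ell:[0,\frac12]\to[0,1]$ and its inverse $L\mapsto\theta_L$ given by
\[
\ell(\theta)=\frac{\sqrt{1-2\theta}}{1-\theta},\qquad\theta_L=\frac{\sqrt{1-L^2}}{1+\sqrt{1-L^2}}.
\]
For $\alpha=\frac12$ we have $r(C)=\ell(\gamma(C))$. Thus $L<r(C)$ is equivalent to $\theta_L>\gamma(C)$, and $L>r(C)$ is equivalent to $\theta_L<\gamma(C)$.

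\section{A dissipation identity for the feedback loop}\label{sec:identity}

Our storage function is built from the quadratic $K$-functional of the couple $(X,V)$,
\[
Q_h(x)=\min_{z\in V}\bigl(\|x-z\|^2+h\|z\|_V^2\bigr)=\langle R_hx,x\rangle,\qquad R_h=h\Lambda(I+h\Lambda)^{-1}.
\]
It is nondecreasing in $h>0$ and satisfies $Q_h(x)\le\min\{\|x\|^2,h\|x\|_V^2\}$.

\begin{prop}\label{prop:identity}
Let $0\le\theta<\frac12$, $m=1/(1-\theta)$, $a<b<T$ and $x\in W(a,b)$. Put $v=\dot x+\Lambda x$, $\tau=T-t$ and $E_\theta(t)=\tau^{-2\theta}Q_{m\tau}(x(t))$. Then
\begin{equation}\label{eq:identity}
E_\theta(b)-E_\theta(a)=\frac1m\int_a^b\tau^{-2\theta}\Bigl(\|v\|_{V^*}^2-\ell(\theta)^2\|x\|_V^2-\|v-m\Lambda R_{m\tau}x\|_{V^*}^2\Bigr)\d t.
\end{equation}
\end{prop}

\begin{proof}
Both sides are continuous on $W(a,b)$. After applying spectral projections of $\Lambda$, we may thus assume that $\Lambda$ is bounded. The operator $R=R_{m\tau}$ satisfies $R/\tau=m\Lambda(I-R)$ and $\frac{\mathrm d}{\mathrm dt}R=-m\Lambda(I-R)^2$. Hence
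\[
\tau^{2\theta}\dot E_\theta=\bigl\langle\bigl[2\theta m(I-R)-m(I-R)^2-2R\bigr]\Lambda x,x\bigr\rangle+2\langle v,Rx\rangle.
\]
Completing the square gives
\[
2\langle v,Rx\rangle=m\langle R^2\Lambda x,x\rangle+\tfrac1m\|v\|_{V^*}^2-\tfrac1m\|v-m\Lambda Rx\|_{V^*}^2.
\]
Finally, $m(1-\theta)=1$ implies
\[
2\theta m(I-R)-m(I-R)^2-2R+mR^2=m(2\theta-1)I=-\tfrac1m\ell(\theta)^2I,
\]
and \eqref{eq:identity} follows by integration.
\end{proof}

In particular, $E_{\theta_L}$ is nonincreasing if \eqref{eq:sector} holds with $G=0$. A bounded forcing term does not lower the exponent.

\begin{theorem}\label{thm:estimate}
Let $0<L<1$ and $\theta=\theta_L$. Suppose that $x\in W(0,b)$ has $x(0)\in V$ and satisfies \eqref{eq:sector} with a constant $G\ge0$. Put $G_0=\|x(0)\|_V+G$. Then, for $s,t\in[0,b]$, $h>0$ and $0\le\gamma<\theta$,
\[
Q_h(x(t))^{1/2}\le KG_0h^\theta,\qquad\|x(t)\|_\gamma\le K_\gamma G_0,\qquad\|x(t)-x(s)\|\le KG_0|t-s|^\theta.
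\]
The constant $K$ depends only on $L$ and $\omega$, and $K_\gamma$ depends only on $L$, $\omega$ and $\gamma$.
\end{theorem}

\begin{proof}
By homogeneity it suffices to prove the bounds, without the factor $G_0$, when $G_0\le1$. Inequality \eqref{eq:energy} gives $\|x(t)\|\lesssim1$, so only $h\le1$ and $|t-s|\le1$ need attention.

Fix $t$ and $h\le1$. Let $T=t+h$ and $a=\max\{0,T-1\}\le t$. We have $E_\vartheta(a)\lesssim1$ for every $\vartheta\in[0,\frac12)$. Indeed, $E_\vartheta(a)\le\|x(a)\|^2$ if $a>0$, while $E_\vartheta(a)\le2T^{1-2\vartheta}\|x(0)\|_V^2\le2$ if $a=0$.

Choose $\vartheta\in[0,\theta)$ with $4\theta-2\vartheta<1$, and write $v=\dot x+\Lambda x$. Since $\ell(\vartheta)>L$, there are $c_1,c_2>0$ with $\|v\|_{V^*}^2-\ell(\vartheta)^2\|x\|_V^2\le c_1-c_2\|x\|_V^2$. Identity \eqref{eq:identity} for $\vartheta$ therefore yields
\begin{equation}\label{eq:weighted}
\int_a^t(T-s)^{-2\vartheta}\|x(s)\|_V^2\d s\lesssim1.
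\end{equation}
For $\theta$ itself we have $\|v\|_{V^*}^2-\ell(\theta)^2\|x\|_V^2\le2\|x\|_V+1$. Using \eqref{eq:identity} again,
\[
h^{-2\theta}Q_h(x(t))\le E_\theta(t)\le E_\theta(a)+\int_a^t(T-s)^{-2\theta}\bigl(2\|x(s)\|_V+1\bigr)\d s\lesssim1.
\]
The last step follows from \eqref{eq:weighted}, the Cauchy--Schwarz inequality and $4\theta-2\vartheta<1$. This is the first bound.

For $0<\gamma<\frac12$, the spectral theorem shows that $\|x\|_\gamma^2$ is a constant multiple of $\int_0^\infty h^{-2\gamma-1}Q_h(x)\d h$. As $Q_h(x(t))\lesssim\min\{1,h^{2\theta}\}$, the second bound follows.

For the third, let $h\le1$ with $t+h\le b$, and let $z$ be the minimizer in $Q_h(x(t))$. By \eqref{eq:sector},
\[
\langle\dot x,x-z\rangle\le-(1-L)\|x\|_V^2+\|x\|_V+(2\|x\|_V+1)\|z\|_V\lesssim1+\|z\|_V^2.
\]
Integration over $[t,t+h]$ gives $\|x(t+h)-z\|^2\lesssim Q_h(x(t))+h\lesssim h^{2\theta}$. Since $\|x(t)-z\|^2\le Q_h(x(t))$, the triangle inequality completes the proof.
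\end{proof}

\section{Time-varying nonlinearities and the stability radius}\label{sec:radius}

The upper bound for the radius requires that the spectrum has no large gaps at high frequencies.

\begin{assumption}\label{ass:spec}
The space $X$ is infinite-dimensional, $A$ has compact resolvent, and the eigenvalues $\lambda_1\le\lambda_2\le\dots$ of $\Lambda$, repeated according to multiplicity, satisfy $\lambda_{n+1}/\lambda_n\to1$. We denote by $(e_n)$ a corresponding orthonormal basis of eigenvectors.
\end{assumption}

This holds whenever the eigenvalues obey a Weyl law $\lambda_n\sim cn^p$ with $c,p>0$.

The last square in \eqref{eq:identity} vanishes when the component of $x$ at each eigenvalue $\lambda$ is a multiple of $\varphi(\lambda\tau)$, with the following profile $\varphi$.

\begin{lemma}\label{lem:profile}
Let $0<\theta<\frac12$, $k=\theta/(1-\theta)$, $m=1+k$ and $\varphi(s)=(1+ms)\e^{-ks}$. With $c_\theta=\int_0^\infty s^{-2\theta}\varphi^2\d s$ we have
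\[
\int_0^\infty s^{-2\theta}\varphi\varphi'\d s=\int_0^\infty s^{-2\theta}(\varphi')^2\d s=k^2c_\theta,\qquad\int_0^\infty s^{-2\theta}(\varphi-\varphi')^2\d s=\ell(\theta)^2c_\theta.
\]
\end{lemma}

\begin{proof}
We have $\varphi'(s)=(1-kms)\e^{-ks}$. Under the probability measure proportional to $s^{-2\theta}\e^{-2ks}\d s$, the first two moments of $ms$ are $(1-k)/(2k)$ and $(1-k)/(2k^2)$. Thus $(1+ms)^2$ has mean $(1+k)/(2k^2)$, whereas $(1+ms)(1-kms)$ and $(1-kms)^2$ both have mean $(1+k)/2$. The last identity follows because $1-k^2=\ell(\theta)^2$.
\end{proof}

The next lemma produces a trajectory which moves to ever higher frequencies, is detected by the given operator $C$, and can be started from a nonzero background state.

\begin{lemma}\label{lem:cascade}
Let Assumption~\ref{ass:spec} hold, and let $\alpha=\frac12$, $r(C)<L<1$ and $0<t_0<T$. Let $\mathcal Z\subset V$ be a nonempty set such that $\inf_{z\in\mathcal Z}\|z\|_V>0$ and $\{z/\|z\|_V:z\in\mathcal Z\}$ is relatively compact in $V$. Then there is $\xi\in\mathcal C^\infty([0,T);V)$, vanishing on $[0,t_0]$, such that $C\xi$ is unbounded and
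\begin{equation}\label{eq:cascade}
\|\dot\xi(t)+\Lambda\xi(t)\|_{V^*}<L\|z+\xi(t)\|_V,\qquad z\in\mathcal Z,\quad 0\le t<T.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\theta_L<\theta<\gamma<\gamma(C)$, so that $\ell(\theta)<L$. Write $\tau=T-t$.

\emph{Step 1: an almost self-similar trajectory.} Put $\mu_n=\log(\lambda_{n+1}/\lambda_n)$ and
\[
\xi_0(t)=\sum_{n\ge1}\mu_n^{1/2}\lambda_n^{-\theta}\varphi(\lambda_n\tau)e_n.
\]
Since $(\mu_n)$ is bounded, comparison with an integral gives $\sum_n\mu_n\lambda_n^p\e^{-c\lambda_n}<\infty$ for all $p,c>0$. Hence $\xi_0\in\mathcal C^\infty([0,T);V)$. With $F(\rho)=\e^{(1-2\theta)\rho}\varphi(\e^\rho)^2$ and $\rho_n=\log(\lambda_n\tau)$, we have $\tau^{1-2\theta}\|\xi_0\|_V^2=\sum_n\mu_nF(\rho_n)$. As $\mu_n=\rho_{n+1}-\rho_n$,
\[
\Bigl|\sum_{n\ge n_1}\mu_nF(\rho_n)-\int_{\rho_{n_1}}^\infty F\d\rho\Bigr|\le\|F'\|_{\L^1(\R)}\sup_{n\ge n_1}\mu_n.
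\]
The terms with $n<n_1$ tend to zero with $\tau$. We let $\tau\to0$ and then $n_1\to\infty$, and repeat the argument with $\varphi-\varphi'$ in place of $\varphi$. By Lemma~\ref{lem:profile},
\begin{equation}\label{eq:limits}
\tau^{1-2\theta}\|\xi_0\|_V^2\to c_\theta,\qquad\tau^{1-2\theta}\|\dot\xi_0+\Lambda\xi_0\|_{V^*}^2\to\ell(\theta)^2c_\theta\qquad(\tau\to0).
\end{equation}

\emph{Step 2: an unbounded output.} Let $Z_j\subset X$ be the spectral subspace of $\Lambda$ for $[2^j,2^{j+1})$. If $\|C\|_{\mathcal L(Z_j,Y)}=O(2^{j\gamma})$, then summation over $j$ would show that $C$ is bounded for $\|\cdot\|_{\gamma'}$ whenever $\gamma'>\gamma$. This contradicts $\gamma<\gamma(C)$. So there are an infinite set $\mathcal J\subset\mathbb N$ and vectors $p_j\in Z_j$ with $\|p_j\|=1$ such that $2^{-j\gamma}\|Cp_j\|_Y\to\infty$ along $\mathcal J$. We may assume that $2^{-j}<T$ on $\mathcal J$ and that $\mathcal J$ contains no two consecutive integers.

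Take $\chi\in\mathcal C_c^\infty((\frac12,2))$ with $\chi(1)=1$ and put
\[
\xi_1(t)=\sum_{j\in\mathcal J}\pm\,2^{-j\gamma}\chi(2^j\tau)p_j.
\]
The terms have disjoint supports. By the triangle inequality, each sign can be chosen such that $\|C(\xi_0+\xi_1)\|_Y\ge2^{-j\gamma}\|Cp_j\|_Y$ at $\tau=2^{-j}$. Moreover,
\[
\|\xi_1\|_V+\|\dot\xi_1\|_{V^*}=O(\tau^{\gamma-1/2})=o(\tau^{\theta-1/2}),
\]
so \eqref{eq:limits} also holds for $\xi_0+\xi_1$.

\emph{Step 3: starting the trajectory.} Choose $\eta\in(0,1)$ with $L_1^2:=(1-\eta)L^2>\ell(\theta)^2$. By compactness, for large $n_0$ the orthogonal projection $P$ onto the closed span of $\{e_n:n>n_0\}$ satisfies $\|Pz\|_V\le\eta\|z\|_V$ on $\mathcal Z$. Let $\beta$ be a smooth function equal to $0$ on $[0,t_0]$ and to $1$ near $T$, and set
\[
\xi=\eps\beta P(\xi_0+\xi_1),\qquad\eps>0.
\]
Near $T$ we have $P\xi_1=\xi_1$, and $(I-P)\xi_0$ is smooth on $[0,T]$. Hence $C\xi$ is unbounded, and $\|\dot\xi+\Lambda\xi\|_{V^*}/\|\xi\|_V\to\ell(\theta)<L_1$ as $t\to T$. Consequently $\|\dot\xi+\Lambda\xi\|_{V^*}^2-L_1^2\|\xi\|_V^2$ is bounded above on $[0,T)$ by a constant times $\eps^2$. For small $\eps$ and all $z\in\mathcal Z$ we obtain
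\[
\|\dot\xi+\Lambda\xi\|_{V^*}^2<L_1^2\bigl(\|\xi\|_V^2+\|z\|_V^2\bigr)\le L^2\|z+\xi\|_V^2,
\]
where the last step uses $|\langle z,\xi\rangle_V|=|\langle Pz,\xi\rangle_V|\le\eta\|z\|_V\|\xi\|_V$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$, $B$ and $C$ be as in Section~\ref{sec:setting}.
\begin{enumerate}
\item Let $0\le L<r(C)$. There is $K>0$ such that for all $f\in\mathcal F_L$, $x_0\in X_\alpha$, $u\in\L^\infty_{\rm loc}(\R_{\ge0};U)$ and $t>0$,
\begin{equation}\label{eq:bibo}
\|y\|_{\L^\infty([0,t];Y)}\le K\bigl(\|x_0\|_\alpha+\|u\|_{\L^\infty([0,t];U)}+\|f(\cdot,0)\|_{\L^\infty([0,t];X_{\alpha-1})}\bigr).
\end{equation}
Any two solutions with the same initial state satisfy
\begin{equation}\label{eq:incremental}
\|y_1-y_2\|_{\L^\infty([0,t];Y)}\le K\|u_1-u_2\|_{\L^\infty([0,t];U)}.
\end{equation}
\item Let Assumption~\ref{ass:spec} hold and let $r(C)<L<1$. For every $T>0$ and every $u_0\in U$ with $Bu_0\ne0$ there is $f\in\mathcal F_L$, with each $f(t,\cdot)$ linear of rank at most one, such that the output for $x_0=0$ and $u\equiv u_0$ does not belong to $\L^\infty([0,T];Y)$.
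\end{enumerate}
In particular, if Assumption~\ref{ass:spec} holds and $B\neq0$, the BIBO stability radius equals $r(C)$.
\end{theorem}

\begin{proof}
For the first part we may assume $L>0$. Choose $\gamma\in(\gamma(C),\theta_L)$, so that $C$ is bounded for $\|\cdot\|_\gamma$. The state satisfies \eqref{eq:sector} on $[0,t]$ with $G=\|Bu+f(\cdot,0)\|_{\L^\infty([0,t];V^*)}$. The difference of two states satisfies it with $G=\|B(u_1-u_2)\|_{\L^\infty([0,t];V^*)}$. Theorem~\ref{thm:estimate} gives \eqref{eq:bibo} and \eqref{eq:incremental}.

For the second part, consider the step response of the linear system,
\begin{equation}\label{eq:step}
z(t)=(I-\e^{-t\Lambda})\Lambda^{-1}Bu_0.
\end{equation}
It is continuous in $V$ and nonzero for $t>0$. Apply Lemma~\ref{lem:cascade} with $t_0=T/2$ and $\mathcal Z=z([T/2,T])$, and put $x=z+\xi$. By \eqref{eq:cascade}, $x$ does not vanish on $[T/2,T)$. Define
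\[
f(t,p)=\frac{\langle p,x(t)\rangle_V}{\|x(t)\|_V^2}\bigl(\dot\xi(t)+\Lambda\xi(t)\bigr),\qquad t\in[T/2,T),\quad p\in V,
\]
and $f(t,\cdot)=0$ at all other times. Then $f\in\mathcal F_L$ by \eqref{eq:cascade}. On each compact subinterval of $[0,T)$, the function $x$ satisfies \eqref{eq:sys}, so it coincides with the unique solution. Its output $Cz+C\xi$ is continuous and unbounded on $[0,T)$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:energy} also holds for time-dependent $G$. It shows that the systems in the second part are uniformly exponentially stable and input-to-state stable in $X_{\alpha-1/2}$, and that they have a finite $\L^2$-gain from $u$ to $y$. None of these properties detects the threshold $r(C)$.
\end{remark}

\section{Time-invariant nonlinearities}\label{sec:autonomous}

If $f$ does not depend on time, BIBO stability and the Lipschitz property have different thresholds. The first result follows from Campanato's comparison method \cite{Campanato}.

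\begin{prop}\label{prop:autonomous}
Let $\gamma(C)<\alpha$ and $0\le L<1$. If $f\in\mathcal F_L$ is independent of $t$, then \eqref{eq:sys} is $\L^\infty$-BIBO stable.
\end{prop}

\begin{proof}
Let $x_0=0$ and $T>0$. Put $g=Bu+f(0)$ and $G=\|g\|_{\L^\infty([0,T];V^*)}$, replace $f$ by $f-f(0)$, and extend $x$ and $g$ by zero to negative times. Define
\[
\mathcal N(h)^2=\frac1h\int_{T-h}^T\|x\|_V^2\d t,\qquad0<h\le1.
\]
By \eqref{eq:energy}, $\|x(T-1)\|+\mathcal N(1)\lesssim G$. Here and below the constants do not depend on $T$.

Let $z$ solve $\dot z+\Lambda z=f(z)$ with $z(T-h)=x(T-h)$. Norms in time will refer to $[T-h,T]$. Applying \eqref{eq:energy} to $x-z$ gives $\|x-z\|_{\L^2(V)}\lesssim h^{1/2}G$. By time invariance, the difference quotient $d=\eps^{-1}(z(\cdot+\eps)-z)$ satisfies \eqref{eq:sector} without forcing. Multiplying \eqref{eq:energy} by $s^2$, where $s=t-T+h$, and integrating, we get
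\[
(1-L)\|sd\|_{\L^2(V)}^2\le2\int_{T-h}^Ts\|d\|^2\d t\le2\|sd\|_{\L^2(V)}\|d\|_{\L^2(V^*)}.
\]
Let $\eps\to0$ and use $\|\dot z\|_{V^*}\le2\|z\|_V$ to obtain $\|s\dot z\|_{\L^2(V)}\lesssim\|z\|_{\L^2(V)}$. The Sobolev inequality in time now gives
\[
\sup_{[T-h/2,T]}\|z\|_V\lesssim h^{-1/2}\|z\|_{\L^2(V)}\lesssim\mathcal N(h)+G.
\]
Therefore $\mathcal N(qh)\le K_0(\mathcal N(h)+q^{-1/2}G)$ for $0<q\le\frac12$, with $K_0$ independent of $q$ and $h$.

Choose $\gamma\in(\gamma(C),\frac12)$, $\delta\in(0,\frac12-\gamma)$ and $q$ with $K_0q^\delta\le\frac12$. Iteration yields $\mathcal N(h)\lesssim h^{-\delta}G$. By the variation of constants formula on $[T-1,T]$,
\[
\|x(T)\|_\gamma\lesssim G+\int_{T-1}^T(T-t)^{-\gamma-1/2}\|x(t)\|_V\d t\lesssim G+\sum_{j\ge0}2^{-j(1/2-\gamma)}\mathcal N(2^{-j})\lesssim G.
\]
Since $C$ is bounded for $\|\cdot\|_\gamma$, the assertion follows.
\end{proof}

For the Lipschitz estimate \eqref{eq:incremental}, time invariance brings no improvement. The reason is that the position along a reference trajectory can serve as a clock. We use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into another Hilbert space extends to the whole space with the same constant \cite[Chapter~1]{BL}.

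\begin{theorem}\label{thm:lipschitz}
Let Assumption~\ref{ass:spec} hold and let $r(C)<L<1$. Suppose that $Bu_0$ has nonzero components in two different eigenspaces of $A$. Then there are a time-invariant $f\in\mathcal F_L$ with $f(0)=0$ and positive numbers $\eps_j\to0$ with the following property. For $x_0=0$, the outputs $y$ and $y_j$ corresponding to $u(t)=u_0$ and $u_j(t)=(1+\eps_jt)u_0$ satisfy
\[
\|y_j-y\|_{\L^\infty([0,1/j];Y)}\ge j\eps_j,\qquad j\ge1.
\]
Thus there is no interval $[0,T]$ on which the input-output map is Lipschitz near $u$ in the supremum norm, even among continuous inputs with the same value at $t=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the reference trajectory.} Let $z$ be given by \eqref{eq:step}, and put $w(t)=\int_0^tz(s)\d s$. Both functions are smooth in $V$ for $t>0$, and $\dot w+\Lambda w=tBu_0$. Consider a unit eigenvector, with eigenvalue $\lambda$, along which $Bu_0$ has a coefficient $b\ne0$. The corresponding coefficients of $z(t)$ and $w(t)$ are
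\[
b\int_0^t\e^{-\lambda\rho}\d\rho\qquad\text{and}\qquad b\int_0^t(t-\rho)\e^{-\lambda\rho}\d\rho.
\]
Two different values of $\lambda$ are available, which has three consequences.
\begin{enumerate}
\item[(i)] There is $c>0$ with $\|(z+\eps w)(t)-(z+\eps w)(s)\|_V\ge c|t-s|$ for all $\eps\ge0$ and $s,t\in[0,1]$. This is seen from one coefficient.
\item[(ii)] The vectors $w(t)$ and $\dot z(t)$ are linearly independent for $t>0$. Indeed, the quotient of their coefficients is $\int_0^t\rho\,\e^{\lambda\rho}\d\rho$, which increases strictly with $\lambda$.
\item[(iii)] We have $z(s)+\eps w(s)\ne z(t)$ for $\eps>0$, $s\ge0$ and $t>0$. Otherwise
\[
\eps\int_0^s(s-\rho)\e^{\lambda(s-\rho)}\d\rho=\int_s^t\e^{-\lambda(\rho-s)}\d\rho
\]
for both values of $\lambda$. This forces $t>s>0$, and then the left side increases strictly with $\lambda$ while the right side decreases.
\end{enumerate}

\emph{Step 2: the perturbed trajectories.} Let $s_j=1/(2j)$. By (ii) and compactness, Lemma~\ref{lem:cascade} applies with $t_0=s_j$, $T=1/j$ and
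\[
\mathcal Z=\{w(t)-a\dot z(t):t\in[s_j,1/j],\ a\in\R\}.
\]
Call the resulting function $\xi_j$, and put $v_j=\dot\xi_j+\Lambda\xi_j$ and $w_j=w+\xi_j$. Choose $t_j\in(s_j,1/j)$ with $\|Cw_j(t_j)\|_Y\ge j$, and let $J_j=[s_j,t_j]$. By \eqref{eq:cascade} and continuity, there is $d_j>0$ such that
\begin{equation}\label{eq:transversal}
\|v_j(t)\|_{V^*}\le L\dist_V\bigl(w_j(t),\R\dot z(t)\bigr)-2d_j,\qquad t\in J_j.
\end{equation}
Set $\Gamma=z([0,1])$ and $x_j=z+\eps_jw_j$. We prescribe
\begin{equation}\label{eq:prescribe}
f=0\ \text{ on }\Gamma,\qquad f(x_j(t))=\eps_jv_j(t)\ \text{ for }t\in[0,t_j],\ j\ge1.
\end{equation}

\emph{Step 3: the Lipschitz condition.} We choose $\eps_j\le1/j$ successively so that every two of these prescriptions satisfy the Lipschitz inequality with constant $L$. This also shows that they are consistent. Recall that $\xi_j$ and $v_j$ vanish on $[0,s_j]$. The $O$-terms below may depend on $j$ but are uniform in time.

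First compare $x_j(t)$ with $\Gamma$; only $t\in J_j$ matters. If $z(s)$ is a nearest point of $\Gamma$, then $|s-t|=O(\eps_j)$ by (i). Hence $x_j(t)-z(s)=\eps_jw_j(t)-(s-t)\dot z(t)+O(\eps_j^2)$. For small $\eps_j$, \eqref{eq:transversal} gives
\begin{equation}\label{eq:margin}
\eps_j\|v_j(t)\|_{V^*}\le L\dist_V(x_j(t),\Gamma)-\eps_jd_j,\qquad t\in J_j.
\end{equation}

Next compare two points of the curve $x_j$. The functions $\xi_j$ and $v_j$ are Lipschitz on $[0,t_j]$. For small $\eps_j$, (i) therefore gives
\[
\eps_j\|v_j(t)-v_j(s)\|_{V^*}\le\tfrac12Lc|t-s|\le L\|x_j(t)-x_j(s)\|_V.
\]

Finally compare $x_j(t)$ with $x_i(s)$, where $i<j$. If $s\in J_i$, then \eqref{eq:margin} for the index $i$ yields
\[
\|\eps_iv_i(s)-\eps_jv_j(t)\|_{V^*}\le L\|x_i(s)-x_j(t)\|_V-\eps_id_i+O(\eps_j),
\]
which suffices for small $\eps_j$. If $s\le s_i$, then $v_i(s)=0$, and again only $t\in J_j$ matters. By (iii), the compact sets $x_i([0,s_i])$ and $z(J_j)$ have positive distance. Since $x_j-z$ and $\eps_jv_j$ are $O(\eps_j)$, the required inequality holds for small $\eps_j$. Each $\eps_j$ is subject to finitely many conditions, so the choice is possible.

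Kirszbraun's theorem extends \eqref{eq:prescribe} to an $L$-Lipschitz map $f:V\to V^*$, and $f(0)=0$ because $0\in\Gamma$. By construction, $z$ and $x_j$ solve \eqref{eq:sys} on $[0,t_j]$ for the inputs $u$ and $u_j$. The function $y_j-y=\eps_jCw_j$ is continuous there and has norm at least $j\eps_j$ at $t_j$.
\end{proof}

\section{Parabolic equations with measurable coefficients}\label{sec:lions}

In this section $V\hookrightarrow X\hookrightarrow V^*$ is any Gelfand triple of real separable Hilbert spaces. Let $\mathcal A:[0,T]\to\mathcal L(V,V^*)$ be strongly measurable, with
\begin{equation}\label{eq:elliptic}
\|\mathcal A(t)x\|_{V^*}\le M\|x\|_V,\qquad\langle\mathcal A(t)x,x\rangle\ge\nu\|x\|_V^2,\qquad\kappa:=M/\nu>1.
\end{equation}
Lions' theorem \cite{Lions} provides a unique solution $x\in W(0,T)$ of $\dot x+\mathcal A(t)x=g$, $x(0)=x_0$, for $g\in\L^2([0,T];V^*)$ and $x_0\in X$. The following result is analogous to the sharp exponent of Piccinini and Spagnolo \cite{PS} for planar elliptic equations. It also shows that the exponent in Theorem~\ref{thm:estimate} remains optimal for systems of differential equations.

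\begin{theorem}\label{thm:lions}
Let $\kappa>1$. Put $\theta_*=1/(1+\kappa)$ in the general case, and $\theta_*=2\sqrt\kappa/(1+\sqrt\kappa)^2$ in the case of symmetric operators $\mathcal A(t)$.
\begin{enumerate}
\item If \eqref{eq:elliptic} holds, $g\in\L^\infty([0,T];V^*)$ and $x_0\in V$, then $x\in\mathcal C^{\theta_*}([0,T];X)$, and $x$ is bounded in the real interpolation space $(X,V)_{2\theta_*,\infty}$.
\item In both cases $\theta_*$ is optimal. For every $\theta'>\theta_*$ there are $N\in\mathbb N$, $T>0$ and a system
\[
\partial_tx=\partial_\zeta\bigl(a(t,\zeta)\partial_\zeta x\bigr),\qquad a(t,\zeta)\in\R^{2N\times2N},\quad\zeta\in\mathbb T=\R/2\pi\mathbb Z,
\]
with $|a|\le M$, $aq\cdot q\ge\nu|q|^2$ and $M/\nu\le\kappa$, and with symmetric $a$ in the second case, which has a solution with smooth initial value that is not $\theta'$-H\"older continuous in $\L^2(\mathbb T)$ and satisfies $x(T)\notin\H^{2\theta'}(\mathbb T)$.
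\end{enumerate}
\end{theorem}

In the second part, $X$ and $V$ consist of the functions with mean zero in $\L^2$ and $\H^1$, and $\|x\|_V=\|\partial_\zeta x\|$.

\begin{proof}
Let $J:V\to V^*$ be the Riesz map, and let $\Lambda$ be the part of $cJ$ in $X$. For $c=M^2/\nu$,
\[
\|cJx-\mathcal A(t)x\|_{V^*}^2\le(c^2-2c\nu+M^2)\|x\|_V^2=c^2(1-\kappa^{-2})\|x\|_V^2.
\]
In the norms induced by $\Lambda$, the solution thus satisfies \eqref{eq:sector} with $L=\sqrt{1-\kappa^{-2}}$. In the symmetric case, $c=(M+\nu)/2$ gives $L=(\kappa-1)/(\kappa+1)$. In both cases $\theta_L=\theta_*$, and the first part follows from Theorem~\ref{thm:estimate}.

For the second part, choose $\theta_*<\theta<\min\{\theta',\frac12\}$, and let $k$ and $\varphi$ be as in Lemma~\ref{lem:profile}. Identify $\R^{2N}$ with $\mathbb C^N$, and let $\mathbf e_j$ be the standard basis vector with index $j$ modulo $N$. For $\delta>0$ put $n_j=\lfloor\e^{j\delta/2}\rfloor$, where $j\ge j_0$ and $j_0$ is so large that these positive integers are distinct. With $\tau=T-t$, define
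\[
x=\sum_{j\ge j_0}n_j^{-2\theta}\varphi(n_j^2\tau)\e^{in_j\zeta}\mathbf e_j,\qquad p=i\sum_{j\ge j_0}n_j^{1-2\theta}\varphi'(n_j^2\tau)\e^{in_j\zeta}\mathbf e_j,\qquad w=\partial_\zeta x.
\]
These functions are smooth for $t<T$, and $\partial_tx=\partial_\zeta p$.

We claim that, if we choose first $\delta$ small, then $N$ large and then $T$ small, the vector
\begin{equation}\label{eq:gram}
\delta\,\tau^{1-2\theta}\bigl(|w|^2,\ w\cdot p,\ |p|^2\bigr)
\end{equation}
is as close to $c_\theta(1,k^2,k^2)$ as we wish, uniformly on $[0,T)\times\mathbb T$. To see this, put $\Phi_l(\rho)=\e^{(1/2-\theta)\rho}\varphi^{(l)}(\e^\rho)$ for $l=0,1$, and $\rho_j=\log(n_j^2\tau)$. The coefficients of $\tau^{1/2-\theta}w$ and $\tau^{1/2-\theta}p$ with respect to the vectors $i\e^{in_j\zeta}\mathbf e_j$ are $\Phi_0(\rho_j)$ and $\Phi_1(\rho_j)$. The functions $\Phi_l$ and their derivatives decay exponentially at $\pm\infty$. By Lemma~\ref{lem:profile}, the Riemann sums
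\[
\delta\sum_{j\in\mathbb Z}\bigl(\Phi_0^2,\Phi_0\Phi_1,\Phi_1^2\bigr)(j\delta+\log\tau)
\]
therefore tend to $c_\theta(1,k^2,k^2)$ as $\delta\to0$, uniformly in $\tau$. Fix $\delta$, and consider the $N$ consecutive integers nearest to $-\delta^{-1}\log\tau$. The sum of the absolute values of the coefficients outside this window tends to zero as $N\to\infty$, uniformly in $\tau$, and so does the corresponding part of the Riemann sum. Inside the window, the vectors $i\e^{in_j\zeta}\mathbf e_j$ are orthonormal at every $\zeta$. Finally, for small $T$ the window contains only large $j$, for which $\rho_j-j\delta-\log\tau$ is arbitrarily small. This proves the claim.

As $0<k<1$, we may in particular assume that $w$ and $p$ are everywhere linearly independent. We now define $a$, smoothly for $t<T$, such that $aw=p$.

In the general case, let $a=(|p|/|w|)\,O$. Here $O$ rotates the plane spanned by $w$ and $p$ so as to take $w/|w|$ to $p/|p|$, and fixes its orthogonal complement. Both $|p|/|w|$ and the cosine of the angle of rotation are uniformly close to $k$. Hence $M/\nu$ can be made arbitrarily close to $1/k$, and $1/k<\kappa$ because $\theta>\theta_*$.

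In the symmetric case, put $v=w-p$ and $a=I-(|v|/|w|)\,O$, where $O$ is now the hyperplane reflection taking $w/|w|$ to $v/|v|$. This matrix is symmetric with eigenvalues $1\pm|v|/|w|$. The quotient $|v|/|w|$ is uniformly close to $\sqrt{1-k^2}=\ell(\theta)<(\kappa-1)/(\kappa+1)$, so again we can achieve $M/\nu\le\kappa$.

By \eqref{eq:gram}, $|w|^2+|p|^2\lesssim\tau^{2\theta-1}$. Thus $x\in W(0,T)$ is Lions' solution. Its final value $x(T)=\sum_jn_j^{-2\theta}\e^{in_j\zeta}\mathbf e_j$ is not in $\H^{2\theta}(\mathbb T)$. Choose $s>0$ with $\varphi(s)\ne1$. For $\tau_j=s/n_j^2$ and large $j$,
\[
\|x(T)-x(T-\tau_j)\|\ge|1-\varphi(s)|\,s^{-\theta}\tau_j^\theta,
\]
which excludes H\"older continuity of order $\theta'>\theta$.
\end{proof}

\section{An application to funnel control}\label{sec:funnel}

We use the following case of the funnel theorem \cite{IRS}, in the form stated in \cite[Section~6.1]{HHSW}. Let $\dot y=S(y)+a_2u$ with $a_2>0$. Suppose that $S:\mathcal C(\R_{\ge0};\R)\to\L^\infty_{\rm loc}(\R_{\ge0};\R)$ is causal, maps uniformly bounded sets to uniformly bounded sets, and satisfies
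\[
\|S(y_1)-S(y_2)\|_{\L^\infty([0,t])}\le K\|y_1-y_2\|_{\L^\infty([0,t])},\qquad t>0.
\]
(A local version of the last condition is enough.) Let $y_{\rm ref},\phi\in W^{1,\infty}(\R_{\ge0};\R)$ with $\inf\phi>0$, put $e=y-y_{\rm ref}$, and assume $\phi(0)|e(0)|<1$. Then the feedback
\begin{equation}\label{eq:funnel}
u(t)=-\frac{e(t)}{1-\phi(t)^2e(t)^2}
\end{equation}
yields a global solution for which $u$ and $y$ are bounded and $|e|\le1/\phi-\eps$ for some $\eps>0$.

We extend the reactor of \cite[Section~6.2]{HHSW} to $N$ species and add an unknown flux $q$, which may describe cross-diffusion. For $\zeta\in[0,1]$ and $x(t,\zeta)\in\R^N$, the system is
\begin{equation}\label{eq:reactor}
\left\{
\begin{aligned}
\partial_tx&=\partial_\zeta p-v\,\partial_\zeta x-\psi x+g(t,\zeta,x),\qquad p=D\,\partial_\zeta x+q(t,\zeta,\partial_\zeta x),\\
p(t,0)&=D\,y(t)\,b,\qquad p(t,1)=0,\qquad x(0,\cdot)=x_0,\\
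\dot y(t)&=a_1y(t)+a_2u(t)+c\cdot x(t,1).
\end{aligned}\right.
\end{equation}
Here $D,v,\psi,a_2>0$, $a_1\in\R$ and $b,c\in\R^N\setminus\{0\}$. The functions $q$ and $g$ are measurable, $q(\cdot,\cdot,0)$ and $g(\cdot,\cdot,0)$ are bounded, and $q$ and $g$ are Lipschitz in their last argument with constants $L_q$ and $L_g$.

The internal dynamics have the input $y$ and the output $c\cdot x(t,1)$. Let $X=\L^2([0,1];\R^N)$ with the weight $\e^{-v\zeta/D}$. The operator $A=D\partial_\zeta^2-v\partial_\zeta-\psi$ with Neumann conditions is self-adjoint on $X$, and $V=\H^1([0,1];\R^N)$ with
\[
\|z\|_V^2=\int_0^1\bigl(D|z'|^2+\psi|z|^2\bigr)\e^{-v\zeta/D}\d\zeta.
\]
The weak form of the partial differential equation is \eqref{eq:sys} with $\alpha=\frac12$, $\langle By,z\rangle=-Dy\,b\cdot z(0)$, $Cx=c\cdot x(1)$ and
\begin{equation}\label{eq:freactor}
\langle f(t,x),z\rangle=\int_0^1\Bigl(g(t,\zeta,x)\cdot z-q(t,\zeta,x')\cdot\bigl(z'-\tfrac vDz\bigr)\Bigr)\e^{-v\zeta/D}\d\zeta.
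\end{equation}

\begin{cor}\label{cor:reactor}
For all $D,v,\psi>0$, the BIBO stability radius of $(A,B,C)$ with $\alpha=\frac12$ equals $2\sqrt2/3$. If $x_0\in\H^1([0,1];\R^N)$ and
\begin{equation}\label{eq:condition}
\frac{L_q^2}{D^2}\Bigl(1+\frac{v^2}{D\psi}\Bigr)+\frac{L_g^2}{\psi^2}<\frac89,
\end{equation}
then the conclusions of the funnel theorem hold for \eqref{eq:reactor} with the controller \eqref{eq:funnel}, for all $y_{\rm ref}$, $\phi$ and $y(0)$ as above.
\end{cor}

\begin{proof}
The eigenvalues of $\Lambda$ are $\psi$ and $\psi+v^2/(4D)+D\pi^2n^2$, $n\ge1$, each with multiplicity $N$. Hence Assumption~\ref{ass:spec} holds. By interpolation, $X_\gamma=\H^{2\gamma}([0,1];\R^N)$ for $0\le\gamma\le\frac12$, and point evaluation is bounded on this space exactly when $\gamma>\frac14$. Thus $\sigma=\frac14$, and Theorem~\ref{thm:main} gives the radius $2\sqrt2/3$.

By the Cauchy--Schwarz inequality, \eqref{eq:freactor} defines an element of $\mathcal F_L$, where $L^2$ is the left side of \eqref{eq:condition}. The operator $S(y)=a_1y+Cx$ is causal by uniqueness of solutions. Its other two required properties follow from \eqref{eq:bibo} and \eqref{eq:incremental}.
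\end{proof}

\begin{remark}
For the values $D=0.1$, $v=0.4$, $\psi=2.8$ and $L_g=1$ used in \cite{HHSW}, condition \eqref{eq:condition} allows every flux error with $L_q\le0.69\,D$. The scalar Neumann eigenfunctions do not vanish at $\zeta=0$, so Theorem~\ref{thm:lipschitz} also applies to $(A,B,C)$. For the reactor started from rest, $2\sqrt2/3$ is therefore the threshold for the local Lipschitz hypothesis of the funnel theorem even among time-invariant $f\in\mathcal F_L$.
\end{remark}

\section{Conclusion and perspectives}\label{sec:conclusion}

For negative definite self-adjoint generators, the small-gain condition of \cite{HHSW} is replaced at full order by $L<r(C)$. Under Assumption~\ref{ass:spec} and for $B\ne0$, this number is the BIBO stability radius, and it depends on the system only through the gap $\sigma$.

Three questions remain open. First, Theorem~\ref{thm:estimate} gives stability at $L=r(C)\in(0,1)$ if, for $\alpha=\frac12$, the operator $C$ is bounded for the norm of $(X,V)_{2\theta_L,\infty}$. We do not know which other outputs are stable at this value. Second, the perturbations in Theorems~\ref{thm:main} and~\ref{thm:lipschitz} are not required to be local in space, and the local examples in Theorem~\ref{thm:lions} concern Sobolev norms and use many components. We do not claim that $2\sqrt2/3$ is optimal for point observation under local flux laws. Third, the dissipation identity relies on self-adjointness, and the radius for a general analytic semigroup is not determined by our argument.

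\end{document}
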